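# Weak Convergence of Multiplicative Regularization: Exact Noise Conditions in Hilbert and Opial Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative regularization estimates a nonzero solution of $Tx=y$ by a nontrivial local minimizer of $\|Tx-y\|\,\|x\|^\nu$, usually with $\nu=1$. In Hilbert spaces it is known to converge weakly when a large enough fraction of the noise is orthogonal to the range of $T$. That hypothesis excludes all operators with dense range.

We give a necessary and sufficient condition on a cone of noise vectors for the weak convergence of the lowest nontrivial minimizers. The characterization holds for injective linear operators on Hilbert spaces and, under standard weak compactness and continuity assumptions, on Banach spaces with Opial's property. The range may be dense. The condition remains sufficient without Opial's property.

In Hilbert spaces, for noise outside the range, we also characterize the weak convergence of the rule that selects the smallest stationary Tikhonov parameter, and we compute its exact worst limiting error. For $\nu=1$ and a range that is neither closed nor dense, Gorgin's conjecture on this rule holds if and only if the guaranteed orthogonal fraction of the noise norm exceeds $1/3$.

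# Chapter 1. Introduction

## 1.1 Linear inverse problems and Tikhonov regularization

Let $T:X\to Y$ be a bounded linear operator between real Hilbert spaces. After replacing $X$ by $N(T)^\perp$, we may assume that $T$ is injective. We wish to recover $x^*\ne0$ from $y=y^*+e$, where $y^*=Tx^*$ and the noise $e$ is unknown. We write $\rho=\|x^*\|$, and $\hat y=\hat e$ denotes the projection of $y$ onto $R(T)^\perp$.

The Tikhonov solution with parameter $\alpha>0$ is $x_{\alpha,y}=(T^*T+\alpha I)^{-1}T^*y$. When $R(T)$ is not closed, a choice of $\alpha$ based on $y$ alone cannot converge for all noise [1]. For such a rule, the question is therefore which noise it can handle.

## 1.2 Multiplicative regularization

Fix $\nu>0$ and let
$$J(x;y)=\|Tx-y\|\,\|x\|^\nu .$$
Differentiation shows that the stationary points with $x\neq0$ and $Tx\ne y$ are the Tikhonov solutions for which
$$\alpha\|x_{\alpha,y}\|^2=\nu\|Tx_{\alpha,y}-y\|^2. \tag{1.2.1}$$

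Gorgin [5] studied the case $\nu=1$. In finite dimensions, for $y\notin R(T)$ near $y^*$, it is shown there that (1.2.1) has a unique small root, that this root gives a local minimizer, and that $\|\hat y\|^2/\alpha\to\rho^2$. In infinite dimensions, it is shown that a small root exists when $\hat y\ne0$ and $y$ is near $y^*$, and that the smallest root $\alpha(y)$ tends to zero. The dissertation ends with the conjecture [5, (5.2.1)] that
$$y\to y^*,\quad \|\hat y\|\ge\theta\|y-y^*\|\quad\Longrightarrow\quad\alpha(y)\asymp\|\hat y\|^2, \tag{1.2.2}$$
which would imply weak convergence. Here $\asymp$ means that the ratio stays between two positive constants. For $0<\theta\le1$ we write
$$\mathcal C_\theta=\{e\neq0:\|\hat e\|\ge\theta\|e\|\}.$$

## 1.3 Outline of the paper

Chapter 2 reviews earlier work. Since (1.2.1) can have several small roots, we then treat two ways of selecting a solution.

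In Chapter 3 we select the lowest value of $J$ away from $x=0$. Theorem 4 characterizes weak convergence in spaces with Opial's property, under the assumptions of Section 3.1. Theorem 7 gives the Hilbert space form. Apart from a stably invertible component, the spectral distribution of the noise must grow with an exponent below $\nu/(1+\nu)$.

In Chapter 4 we select the smallest root, in Hilbert spaces and for noise outside $R(T)$. Theorem 10 shows that one number $\omega$, attached to the cone of noise vectors, decides the matter. The rule is well defined and weakly convergent exactly when $\omega<\nu$, and its worst limiting squared relative error is then $\omega/(\nu-\omega)$. Theorem 12 deduces that, if $R(T)$ is neither closed nor dense, (1.2.2) is true for $\theta>1/3$ and false for $\theta\le1/3$. Theorem 13 treats uniqueness of the root.

Chapter 5 summarizes the results and lists the cases left open.

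# Chapter 2. Literature review

## 2.1 Multiplicative regularization

The method originates with van den Berg, van Broekhoven and Abubakar [2]. The parameter choice (1.2.1) is due to Regińska [13].

The closest work is that of Gockenbach and Gorgin [4], which continues [5]. They prove weak convergence, with $\alpha$ of the order of the squared noise level, when a sufficiently large portion of the noise lies outside the range. They also give a modified rule that converges in norm under additional smoothness. This description follows their abstract, and we claim no priority for positive convergence or uniqueness statements on the cones $\mathcal C_\theta$ in Hilbert spaces. Our contributions are the characterizations for general cones, the exact error, the sharpness of the thresholds, and the extension beyond Hilbert spaces.

Equation (1.2.1) is also the balancing equation of Ito, Jin and Takeuchi [8]. Ito and Jin [7] prove consistency of that principle for nonlinear problems when the solution is constrained to a known ball. We impose no such constraint. Deciding when the solutions remain bounded is the main task below.

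## 2.2 Noise conditions for other parameter choice rules

The cones $\mathcal C_\theta$ were used by Hanke and Raus [6], and Q. Jin [9] used the nonlinear analogue that appears in Corollary 5. Spectral conditions of Muckenhoupt type, which allow dense range, were introduced by Kindermann and Neubauer [10] for the quasi-optimality rule. Kindermann and Raik [11] applied them to a simplified L-curve rule. The condition in Theorem 7 is of the same kind.

Lemma 6 is a form of the classical comparison between best approximation and $K$-functionals (see [3, Chapter 7]), combined with a standard Tauberian estimate. We prove it because we need uniform constants.

# Chapter 3. Multiplicative regularization in Banach spaces

## 3.1 Notation and assumptions

In this chapter $X$ and $Y$ are real Banach spaces. We fix a Hausdorff vector topology on $X$ that is weaker than the norm topology. We call convergence in it weak and denote it by $\rightharpoonup$. We assume:

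1. Closed balls of $X$ are weakly sequentially compact, and weakly convergent sequences are bounded.
2. $T$ is bounded, linear and injective, and $x_k\rightharpoonup x$ implies $Tx_k\to Tx$ weakly in $Y$.

The first assumption makes the norm weakly sequentially lower semicontinuous. It holds for the weak topology of a reflexive space, and for the weak\* topology of the dual of a separable space.

The space $X$ has *Opial's property* [12] if
$$w_k\rightharpoonup0,\ x\ne0\quad\Longrightarrow\quad\liminf\|w_k\|<\liminf\|w_k+x\|.$$
Examples are Hilbert spaces, $\ell^p$ for $1<p<\infty$, and $\ell^1=c_0^*$.

To exclude the trivial minimizer, let
$$U(y)=\{x:\|Tx-y\|\le\tfrac12\|y\|\},$$
and let $M(y)$ be the set of minimizers of $J(\cdot;y)$ on $U(y)$. These sets depend only on the data. A *noise cone* is a nonempty set $\mathcal N\subset Y\setminus\{0\}$ that is invariant under multiplication by positive numbers. It need not be convex or closed.

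**Definition 1.** The minimizers *converge weakly at $x^*$ on $\mathcal N$* if $M(y^*+e)\ne\emptyset$ for all sufficiently small $e\in\mathcal N$, and $x_k\rightharpoonup x^*$ whenever $e_k\in\mathcal N$, $e_k\to0$ and $x_k\in M(y^*+e_k)$.

We measure the roughness of the noise by the distance function
$$D_e(r)=\min\{\|Tz-e\|:\|z\|\le r\},\qquad r\ge0.$$
The minimum is attained by our assumptions. The function $D_e$ is continuous and nonincreasing, and $D_{\varepsilon e}(r)=\varepsilon D_e(r/\varepsilon)$.

**Definition 2.** Let $\gamma\ge0$. The cone $\mathcal N$ *satisfies $(D_\gamma)$* if there are $K>0$ and $c\in(0,1]$ such that
$$D_e(\Lambda r)\ge c\Lambda^{-\gamma}D_e(r)\qquad\text{for all } e\in\mathcal N,\ r\ge K\|e\|,\ \Lambda\ge1 .$$

## 3.2 Preliminaries

The compactness argument does not use linearity. Let $S:X\to Y$ be any injective map such that $x_k\rightharpoonup x$ implies $S(x_k)\to S(x)$ weakly. Define $J$ and $M$ with $S$ in place of $T$, using
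$$U(y)=\{x:\|S(x)-y\|\le\tfrac12\|S(0)-y\|\}.$$

**Lemma 3.** *Let $x^*\ne0$ and $\delta_k=\|y_k-S(x^*)\|\to0$. Suppose there are $r_1>0$, $c\in(0,1]$, $\gamma\in[0,\nu)$ and points $\tilde x_k$ such that $\|\tilde x_k\|\le r_1$, $d_k:=\|S(\tilde x_k)-y_k\|\le\delta_k$, and*
$$\|S(x)-y_k\|\ge c\,(r_1/\|x\|)^\gamma d_k\qquad\text{whenever }\|x\|\ge r_1. \tag{3.2.1}$$
*Then, for large $k$, the set $M(y_k)$ is nonempty and consists of local minimizers of $J(\cdot;y_k)$ on $X$. Any $x_k\in M(y_k)$ satisfy*
$$\|x_k\|\le c^{-1/(\nu-\gamma)}r_1,\qquad\|S(x_k)-y_k\|=O(\delta_k),\qquad x_k\rightharpoonup x^*.$$

*Proof.* Since $S(0)\ne S(x^*)$, we have $\tilde x_k\in U(y_k)$ for large $k$. There is also $b>0$ such that $\|x\|\ge b$ on $U(y_k)$ for large $k$. Otherwise points of $U(y_k)$ would tend to zero along a subsequence. Weak lower semicontinuity would then give $\|S(0)-S(x^*)\|\le\frac12\|S(0)-S(x^*)\|$, which is false.

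If $d_k=0$, then $M(y_k)=\{\tilde x_k\}$ by injectivity. Let $d_k>0$. If $\|x\|\ge r_1$ and $J(x;y_k)\le J(\tilde x_k;y_k)$, then (3.2.1) gives
$$c\,d_kr_1^\gamma\|x\|^{\nu-\gamma}\le d_kr_1^\nu .$$
So the minimization can be restricted to the ball of radius $c^{-1/(\nu-\gamma)}r_1$. The set $U(y_k)$ is weakly sequentially closed, and both factors of $J$ are nonnegative and weakly sequentially lower semicontinuous. Hence a minimizer exists.

For $x_k\in M(y_k)$ we have $J(x_k;y_k)\le\delta_kr_1^\nu$, and thus $\|S(x_k)-y_k\|\le(r_1/b)^\nu\delta_k$. Every weak subsequential limit of $(x_k)$ therefore solves $S(x)=S(x^*)$. By compactness and injectivity, $x_k\rightharpoonup x^*$.

Finally, if $x\notin U(y_k)$ and $\|x\|>b/2$, then $J(x;y_k)\ge\frac12\|S(0)-y_k\|(b/2)^\nu$. This exceeds $J(x_k;y_k)$ for large $k$. So $x_k$ minimizes $J$ on the open set $\{\|x\|>b/2\}$. ∎

## 3.3 Analysis of the minimizers

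**Theorem 4.** *Under the assumptions of Section 3.1, let $x^*\ne0$ and let $\mathcal N$ be a noise cone.*

*(a) If $\mathcal N$ satisfies $(D_\gamma)$ for some $\gamma<\nu$, then the minimizers converge weakly at $x^*$ on $\mathcal N$.*

*(b) If the minimizers converge weakly at $x^*$ on $\mathcal N$, then $\mathcal N$ satisfies $(D_\nu)$.*

*(c) If $X$ has Opial's property, then the minimizers converge weakly at $x^*$ on $\mathcal N$ if and only if $\mathcal N$ satisfies $(D_\gamma)$ for some $\gamma<\nu$. In particular, convergence at one nonzero solution implies convergence at all of them.*

*Proof.* (a) Let $e_k\in\mathcal N$ tend to zero and put $y_k=y^*+e_k$. For large $k$ we have $K\|e_k\|\le\rho$. Let $z_k$ attain $D_{e_k}(\rho)$, and set $\tilde x_k=x^*+z_k$ and $r_1=2\rho$. Then $d_k=D_{e_k}(\rho)\le\|e_k\|$. If $\|x\|\ge r_1$, then $\|x-x^*\|\le2\|x\|$, so
$$\|Tx-y_k\|\ge D_{e_k}(2\|x\|)\ge c\,4^{-\gamma}(r_1/\|x\|)^\gamma d_k .$$
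Lemma 3 applies. Since the sequence was arbitrary, (a) follows.

(b) There are $B>0$ and $0<\delta_0\le\|y^*\|/3$ such that, for $e\in\mathcal N$ with $\|e\|\le\delta_0$, the set $M(y^*+e)$ is nonempty and its elements satisfy
$$\|x\|\ge\rho/2,\qquad\|x-x^*\|\le B. \tag{3.3.1}$$
Otherwise some sequence of minimizers converging weakly to $x^*$ would violate boundedness or lower semicontinuity of the norm.

By homogeneity it suffices to treat $e\in\mathcal N$ with $\|e\|=1$. All constants below are independent of $e$. Put
$$\varphi(r)=r^\nu D_e(r),\qquad\psi(r)=\inf_{r'\ge r}\varphi(r').$$
For $t\ge1/\delta_0$, let $y=y^*+e/t$, choose $x\in M(y)$, and put $\ell=t\|x-x^*\|\le Bt$. Then $t\|Tx-y\|\ge D_e(\ell)$.

If $z$ attains $D_e(r)$, the residual of $x^*+z/t$ is $D_e(r)/t\le1/t\le\frac12\|y\|$, so this point belongs to $U(y)$. Comparing its value of $J$ with that of $x$ gives
$$D_e(\ell)\,(t\|x\|)^\nu\le\varphi(r)\Big(1+\frac{\rho t}{r}\Big)^\nu\qquad\text{for all }r>0. \tag{3.3.2}$$
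By (3.3.1), the left side is at least $D_e(Bt)(\rho t/2)^\nu$. Taking the infimum over $r\ge Bt$ gives $\varphi(Bt)\le C_0\psi(Bt)$, where $C_0=(2(B+\rho)/\rho)^\nu$. Thus
$$\varphi(r)\le C_0\psi(r)\qquad\text{for }r\ge B/\delta_0. \tag{3.3.3}$$
Since $\psi(r)\le\varphi(\Lambda r)$, this is $(D_\nu)$.

(c) Only necessity remains. After decreasing $\delta_0$, there is $\kappa>0$ such that all the minimizers in (3.3.1) also satisfy
$$\|x\|\ge\|x-x^*\|+2\kappa .$$
If not, there would be minimizers $x_k\rightharpoonup x^*$ with $\|x_k\|<\|x_k-x^*\|+1/k$. This contradicts Opial's property for $w_k=x_k-x^*$.

Put $\ell'=\ell+\kappa t$ and $\eta=\kappa/(B+\kappa)$. Then $\kappa t\le\ell'\le(B+\kappa)t$, and
$$t\|x\|\ge\ell'+\kappa t\ge(1+\eta)\ell'.$$
The left side of (3.3.2) is therefore at least $(1+\eta)^\nu\varphi(\ell')\ge(1+\eta)^\nu\psi(\kappa t)$.

Choose $\Lambda_0>1$ with $\rho/(\Lambda_0\kappa)\le\eta/2$, and take the infimum over $r\ge\Lambda_0\kappa t$ in (3.3.2). We obtain
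$$\psi(\Lambda_0\kappa t)\ge\mu\,\psi(\kappa t)\quad\text{for all }t\ge1/\delta_0,\qquad\mu=\Big(\frac{1+\eta}{1+\eta/2}\Big)^\nu>1 .$$
Let $\beta=\min\{\nu,\log\mu/\log\Lambda_0\}>0$. Since $\psi$ is nondecreasing, iteration gives $\psi(\Lambda r)\ge\mu^{-1}\Lambda^\beta\psi(r)$ for $r\ge\kappa/\delta_0$ and $\Lambda\ge1$. Together with (3.3.3), this yields
$$\varphi(\Lambda r)\ge(\mu C_0)^{-1}\Lambda^\beta\varphi(r)\qquad\text{for }r\ge\max\{B,\kappa\}/\delta_0 .$$
This is $(D_{\nu-\beta})$. ∎

Lemma 3 also gives a result for nonlinear problems, which [5] lists as future work.

**Corollary 5.** *Let $S$ be as in Section 3.2, let $x^*\neq0$, and let $0<\delta_k=\|y_k-S(x^*)\|\to0$. Suppose $\operatorname{dist}(y_k,S(X))\ge\theta\delta_k$ for some $\theta\in(0,1]$. Then $M(y_k)\ne\emptyset$ for large $k$, and any $x_k\in M(y_k)$ satisfy*
$$x_k\rightharpoonup x^*,\qquad\|S(x_k)-y_k\|^2/\|x_k\|^2\asymp\delta_k^2 .$$

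*Proof.* Apply Lemma 3 with $\tilde x_k=x^*$, $r_1=\rho$, $\gamma=0$ and $c=\theta$. The residual lies between $\theta\delta_k$ and $O(\delta_k)$, and $\rho/2\le\|x_k\|\le\theta^{-1/\nu}\rho$ for large $k$. ∎

## 3.4 The spectral form of the condition

Let $X$ and $Y$ be Hilbert spaces, and let $E$ be the spectral measure of $TT^*$. Put $m_f(\lambda)=\|E([0,\lambda])f\|^2$, so that $m_f(0)=\|\hat f\|^2$. Integrals with respect to $dm_f$ include this mass at zero.

**Lemma 6.** *Let $f\in Y$, $\gamma\ge0$ and $s=\gamma/(1+\gamma)$. The following are equivalent, and each constant can be chosen to depend only on the other and on $\gamma$.*

*(i) There is $c>0$ with $D_f(\Lambda r)\ge c\Lambda^{-\gamma}D_f(r)$ for all $r>0$, $\Lambda\ge1$.*

*(ii) There is $C$ with $m_f(\Lambda\lambda)\le C\Lambda^sm_f(\lambda)$ for all $\lambda>0$, $\Lambda\ge1$.*

*Proof.* Assume $f\ne0$ and drop the subscript. The minimal value of the Tikhonov functional for the data $f$ is
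$$V(\alpha)=\min_{r\ge0}\big(D(r)^2+\alpha r^2\big)=\int\frac{\alpha}{\alpha+\lambda}\,dm(\lambda)=\int_0^\infty\frac{m(\alpha t)}{(1+t)^2}\,dt .$$
We show that each statement is equivalent to
$$V(\Lambda\alpha)\le C_1\Lambda^sV(\alpha)\qquad(\alpha>0,\ \Lambda\ge1). \tag{3.4.1}$$
Let $r(\alpha)$ be the unique solution of $D(r)=\sqrt\alpha\,r$. It decreases as $\alpha$ increases. Considering $r\le r(\alpha)$ and $r\ge r(\alpha)$ separately gives
$$\alpha r(\alpha)^2\le V(\alpha)\le2\alpha r(\alpha)^2. \tag{3.4.2}$$

Assume (i), and put $L=r(\alpha)/r(\Lambda\alpha)\ge1$. Applying (i) to these two radii gives $L^{1+\gamma}\ge c\sqrt\Lambda$. Hence
$$V(\Lambda\alpha)/V(\alpha)\le2\Lambda L^{-2}\le2c^{-2/(1+\gamma)}\Lambda^s .$$

Assume (3.4.1). Then $V(\alpha)/\alpha\to\infty$ as $\alpha\to0$, so $D$ never vanishes. Given $r$ and $\Lambda$, put $A=D(r)/D(\Lambda r)$. The parameters belonging to the radii $r$ and $\Lambda r$ have ratio $(A\Lambda)^2$, so (3.4.2) gives $A^2\le2C_1(A\Lambda)^{2s}$. Since $s/(1-s)=\gamma$, this is (i).

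We always have $m\le2V$. It remains to show that each of (ii) and (3.4.1) implies $V\le C_2m$, because each then implies the other. Under (ii),
$$V(\alpha)\le m(\alpha)\int_0^\infty\frac{\max\{1,Ct^s\}}{(1+t)^2}\,dt,$$
and the integral is finite since $s<1$. Under (3.4.1), splitting the spectral integral at $\Lambda\alpha$ gives
$$V(\alpha)\le m(\Lambda\alpha)+\frac2\Lambda V(\Lambda\alpha)\le m(\Lambda\alpha)+2C_1\Lambda^{s-1}V(\alpha).$$
Fix $\Lambda$ with $2C_1\Lambda^{s-1}\le\frac12$. Then $V(\Lambda\alpha)\le2C_1\Lambda^sm(\Lambda\alpha)$ for every $\alpha>0$. ∎

**Theorem 7.** *Let $T$ be an injective bounded operator between Hilbert spaces, and let $x^*\ne0$. The minimizers converge weakly at $x^*$ on a noise cone $\mathcal N$ if and only if there are constants $K$, $C$ and $0\le s<\nu/(1+\nu)$ such that every $e\in\mathcal N$ can be written as*
$$e=Tz+f,\qquad\|z\|\le K\|e\|,\qquad m_f(\Lambda\lambda)\le C\Lambda^sm_f(\lambda)\quad(\lambda>0,\ \Lambda\ge1).$$

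*Proof.* If $e=Tz+f$ and $\|z\|\le r_0:=K\|e\|$, then
$$D_e(r+r_0)\le D_f(r),\qquad D_f(r+r_0)\le D_e(r).$$

Suppose the minimizers converge. By Theorem 4, $(D_\gamma)$ holds with some $\gamma<\nu$ and constants $K,c$. Let $z$ attain $D_e(r_0)$ and put $f=e-Tz$. Given $r>0$, let $r'=\max\{r_0,r/2\}$. We claim that $D_f(r)\le D_e(r')$. For $r\le2r_0$ this follows from $\|f\|=D_e(r_0)$, and for $r\geq 2r_0$ from $D_f(r)\le D_e(r-r_0)$. Since $\Lambda r+r_0\le3\Lambda r'$, we get
$$D_f(\Lambda r)\ge D_e(3\Lambda r')\ge c(3\Lambda)^{-\gamma}D_f(r).$$
Lemma 6 gives the required bound on $m_f$.

Conversely, given the decomposition, Lemma 6 yields (i) for $f$ with $\gamma=s/(1-s)<\nu$ and a uniform constant. For $r\ge2r_0$,
$$D_e(\Lambda r)\ge D_f(2\Lambda r)\ge c(4\Lambda)^{-\gamma}D_f(r/2)\ge c(4\Lambda)^{-\gamma}D_e(r).$$
So $(D_\gamma)$ holds, and Theorem 4 applies. ∎

### 3.4.1 Special cases

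The settings of [4] and [5] both have $s=0$. If $R(T)$ is closed, take $f=\hat e$; every noise cone is then admissible. For $\mathcal C_\theta$, with any $\theta>0$, take $f=e$ and $C=\theta^{-2}$.

Now consider a ray $\{\varepsilon e:\varepsilon>0\}$ with $e\notin R(T)$. Since $D_e>0$, the inequality in $(D_\gamma)$ extends to all $r>0$ with a smaller constant. Convergence is thus equivalent to Lemma 6(ii) for $e$ itself, with some $s<\nu/(1+\nu)$.

For example, let $T$ be compact with dense range, singular values $\sigma_n\asymp n^{-a}$ and left singular vectors $u_n$. Suppose that $\sum_{n\ge j}\langle e,u_n\rangle^2\asymp j^{-b}$ with $0<b\le2a$. Then $m_e(\lambda)\asymp\lambda^{b/(2a)}$ near zero, and $e\notin R(T)$. For $\nu=1$, the minimizers converge weakly on this ray if and only if $b<a$.

Take for $e$ the indicator function of $(0,\frac12)$ in $L^2(0,1)$. The operator of the test problem "deriv2" has $a=2$ and $u_n(t)=\sqrt2\sin n\pi t$, so $b=1$ and the minimizers converge weakly although the range is dense. This agrees with the experiments with discontinuous noise in [5, Section 4.2.3]. For the integration operator, the same noise has $a=b=1$, and convergence fails.

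### 3.4.2 Counter-example

Opial's property cannot be dropped from Theorem 4(c), even if $X$ is isomorphic to a Hilbert space.

Let $(T_0u)(t)=tu(t)$ on $L^2(0,1)$, and let $d$ be the distance function of the constant function $1$. The Tikhonov solutions $t/(t^2+\alpha)$ have norms $r=r(\alpha)$ that decrease from $\infty$ to $0$, and their residuals are $d=d(r(\alpha))$. With primes denoting derivatives in $\alpha$, we have $(d^2)'=-\alpha(r^2)'$. Therefore
$$(r^2d^2)'=(r^2)'(d^2-\alpha r^2),\qquad d^2-\alpha r^2=\alpha\int_0^1\frac{\alpha-t^2}{(\alpha+t^2)^2}\,dt=\frac\alpha{1+\alpha}>0 .$$
Also $2\sqrt\alpha\,rd\le d^2+\alpha r^2\le\pi\sqrt\alpha/2$. Thus $r\,d(r)$ is a strictly increasing, bounded function of $r$.

Let $X=L^2(0,1)\times\mathbb R$ with norm $\max\{\|u\|,|a|\}$, and let $Y$ be the same product with its Hilbert norm. Take
$$T(u,a)=(T_0u,a),\qquad x^*=(0,1),\qquad e=(1,0),\qquad\nu=1 .$$
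Then $D_e=d$, so the ray through $e$ satisfies $(D_\gamma)$ for no $\gamma<1$.

On the other hand, if $\|x\|=r>1$, then
$$J(x;y^*+\varepsilon e)\ge r\varepsilon\,d(r/\varepsilon)>\varepsilon\,d(1/\varepsilon).$$
The last value is attained at a point $(u,1)$ of norm one, which lies in $U(y^*+\varepsilon e)$ for small $\varepsilon$. The minimization can therefore be restricted to the unit ball. As in Lemma 3, minimizers exist and converge weakly to $x^*$.

# Chapter 4. Multiplicative regularization as a parameter choice rule

## 4.1 Analysis of the stationary points

We return to the Hilbert space setting of Section 1.1. Define
$$P_\alpha=\sqrt\alpha\,(TT^*+\alpha I)^{-1},\qquad Q_\alpha=(T^*T+\alpha I)^{-1}T^*.$$
Since $\|Tx_{\alpha,y}-y\|^2=\alpha\|P_\alpha y\|^2$, equation (1.2.1) says that $G(\alpha,y)=0$, where
$$G(\alpha,y)=\nu\|P_\alpha y\|^2-\|Q_\alpha y\|^2=\int\frac{\nu\alpha-\lambda}{(\alpha+\lambda)^2}\,dm_y(\lambda).$$

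We use the following consequences of the spectral theorem:

- $\|Q_\alpha y\|$ is nonincreasing in $\alpha$, $\|Q_\alpha\|\le1/(2\sqrt\alpha)$, and $\|TQ_\alpha\|\le1$.
- $P_\alpha y^*$ and $Q_\alpha y^*$ have norm at most $\rho$.
- $P_\alpha y^*\to0$ and $Q_\alpha y^*\to x^*$ as $\alpha\to0$.

In particular $G(\alpha,y^*)\to-\rho^2$. As in [5], fix $\alpha^*>0$ with $G(\cdot,y^*)<0$ on $(0,\alpha^*]$, and let
$$Z(y)=\{\alpha\in(0,\alpha^*]:G(\alpha,y)=0\}.$$
The rule of [5] is $\alpha(y)=\min Z(y)$. For sequences $\alpha_k$ and $e_k$ we write
$$y_k=y^*+e_k,\qquad p_k=\|P_{\alpha_k}e_k\|,\qquad q_k=\|Q_{\alpha_k}e_k\|.$$

**Lemma 8.** *Let $e_k\to0$. If $\alpha_k\in Z(y_k)$, then $\alpha_k\to0$. For any positive sequence $\alpha_k\to0$,*
$$\|x_{\alpha_k,y_k}-x^*\|=q_k+o(1), \tag{4.1.1}$$
$$G(\alpha_k,y_k)=\nu p_k^2-q_k^2-\rho^2+o(1+p_k+q_k), \tag{4.1.2}$$
*and $x_{\alpha_k,y_k}\rightharpoonup x^*$ if $(q_k)$ is bounded.*

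*Proof.* A positive accumulation point of roots would be a zero of $G(\cdot,y^*)$ in $(0,\alpha^*]$, which is impossible. This is the argument of [5, Lemma 25].

Equation (4.1.1) follows from $Q_{\alpha_k}y^*\to x^*$. The vectors $w_k=Q_{\alpha_k}e_k/(1+q_k)$ are bounded and satisfy $\|Tw_k\|\le\|e_k\|$. Since $T$ is injective, $w_k\rightharpoonup0$. This gives the last assertion, and also
$$\langle Q_{\alpha_k}y^*,Q_{\alpha_k}e_k\rangle=o(1+q_k).$$
Expanding the two squares in $G$ and using $P_{\alpha_k}y^*\to0$ proves (4.1.2). ∎

**Definition 9.** For a noise cone $\mathcal N$, with the convention $\sup\emptyset=0$, let
$$\omega(\mathcal N)=\lim_{K\to\infty}\ \sup\Big\{\frac{\|Q_\alpha e\|^2}{\|P_\alpha e\|^2}:e\in\mathcal N,\ \alpha>0,\ \|Q_\alpha e\|\ge K\|e\|\Big\},$$
$$W(\mathcal N)=\limsup_{e\in\mathcal N,\ e\to0}\ \sup_{\alpha\in Z(y^*+e)}\frac{\|x_{\alpha,y^*+e}-x^*\|^2}{\rho^2}.$$

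The number $\omega$ does not depend on $x^*$ or $\nu$. By (4.1.1) and monotonicity, $W$ is unchanged if only the smallest root is used, provided that root exists.

**Theorem 10.** *Let $T$ be an injective bounded operator between Hilbert spaces, let $x^*\ne0$, and let $\mathcal N$ be a noise cone disjoint from $R(T)$. Write $\omega=\omega(\mathcal N)$.*

*(a) If $\omega<\nu$, then $Z(y^*+e)$ has a smallest element for all sufficiently small $e\in\mathcal N$.*

*(b) If $Z(y^*+e)\ne\emptyset$ for all sufficiently small $e\in\mathcal N$, then*
$$W(\mathcal N)=\begin{cases}\dfrac{\omega}{\nu-\omega},&\omega<\nu,\\[2mm]\infty,&\omega\ge\nu.\end{cases}$$

*(c) The parameter $\alpha(y^*+e)$ exists for all sufficiently small $e\in\mathcal N$, and the corresponding solutions converge weakly to $x^*$ as $e\to0$ in $\mathcal N$, if and only if $\omega<\nu$.*

*Proof.* Suppose first that $\omega<\omega'<\nu$. By the definition of $\omega$, there is $K$ such that
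$$\|Q_\alpha e\|^2\le\omega'\|P_\alpha e\|^2+K^2\|e\|^2\qquad(e\in\mathcal N,\ \alpha>0). \tag{4.1.3}$$

(a) Fix $e\in\mathcal N$. Since $e\notin R(T)=R((TT^*)^{1/2})$, monotone convergence gives
$$\|P_\alpha e\|^2+\|Q_\alpha e\|^2=\int\frac{dm_e(\lambda)}{\alpha+\lambda}\to\infty\qquad(\alpha\to0).$$
By (4.1.3), $p=\|P_\alpha e\|\to\infty$ and
$$G(\alpha,y^*+e)\ge(\nu-\omega')p^2-O(1+p)\to\infty .$$
For small $e$ we also have $G(\alpha^*,y^*+e)<0$. Hence $Z(y^*+e)$ is nonempty and compact.

(b) For the upper bound, let $e_k\to0$ in $\mathcal N$ and $\alpha_k\in Z(y_k)$. By (4.1.2) and (4.1.3),
$$(\nu-\omega')p_k^2\le\rho^2+o(1+p_k).$$
Thus $(p_k)$ is bounded and $\limsup q_k^2\le\omega'\rho^2/(\nu-\omega')$. Using (4.1.1) and letting $\omega'\downarrow\omega$ gives $W\le\omega/(\nu-\omega)$.

For the lower bound we no longer assume $\omega<\nu$. It suffices to prove that $W\ge\kappa/(\nu-\kappa)$ whenever $0<\kappa<\min\{\omega,\nu\}$. Suppose instead that
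$$W<h^2<\frac{\kappa}{\nu-\kappa}\qquad\text{for some }h>0.$$

We first show that, for each fixed $e\in\mathcal N$, the function $G(\cdot,y^*+e)$ takes positive values arbitrarily close to zero. Take $\varepsilon_k\downarrow0$, $e_k=\varepsilon_ke$ and $\alpha_k\in Z(y_k)$, so that $\alpha_k\to0$. Since $W<\infty$, the sequence $(q_k)$ is bounded. By (4.1.2), $(p_k)$ is bounded as well, and $\nu p_k^2-q_k^2\to\rho^2$. Because $G$ is quadratic in its second argument,
$$\varepsilon_k^2\,G(\alpha_k,y^*+e)=G(\alpha_k,\varepsilon_ky^*+e_k)=\nu p_k^2-q_k^2+O(\varepsilon_k)\to\rho^2 .$$
This proves the claim.

Next, since $\kappa<\omega$, we can choose new sequences $e_k\in\mathcal N$ and $\alpha_k>0$ with $q_k\ge k\|e_k\|$ and $q_k^2>\kappa p_k^2$. Rescale $e_k$ so that $q_k=h\rho$. Then $e_k\to0$, $\alpha_k\le1/(4k^2)$, and $(p_k)$ is bounded. By (4.1.2),
$$G(\alpha_k,y_k)\le\Big(h^2\,\frac{\nu-\kappa}\kappa-1\Big)\rho^2+o(1)<0$$
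for large $k$. The claim and the intermediate value theorem give $\alpha_k'\in Z(y_k)$ with $\alpha_k'<\alpha_k$. By monotonicity, $\|Q_{\alpha'_k}e_k\|\ge h\rho$. Now (4.1.1) gives $W\ge h^2$, a contradiction.

(c) If $\omega<\nu$, use (a), (b) and Lemma 8. Conversely, weak convergence implies that the solutions at the smallest roots are bounded as $e\to0$. Solutions at larger roots have no larger norm. So $W<\infty$, and (b) gives $\omega<\nu$. ∎

If $R(T)$ is a closed proper subspace, the operators $Q_\alpha$ are uniformly bounded, so $\omega(Y\setminus R(T))=0$. Moreover $q_k\to0$ and $p_k^2=\|\hat y_k\|^2/\alpha_k+o(1)$. Equation (4.1.2) then gives $\nu\|\hat y_k\|^2/\alpha_k\to\rho^2$ at the roots, which is the finite-dimensional rate of [5].

## 4.2 Rate of convergence

For the rest of this chapter, $R(T)$ is neither closed nor dense.

There are then positive numbers $\lambda_k\to0$ in the spectrum of $TT^*$. For $k\ge2$, choose a unit vector $u_k$ in the range of $E\big([(1-\frac1k)\lambda_k,(1+\frac1k)\lambda_k]\big)$. Choose a unit vector $w\in R(T)^\perp$, and put
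$$v_k=\theta w+\sqrt{1-\theta^2}\,u_k\in\mathcal C_\theta .$$
For each fixed $a>0$,
$$\lambda_k\|P_{a\lambda_k}v_k\|^2\to\frac{\theta^2}a+\frac{(1-\theta^2)a}{(1+a)^2},\qquad\lambda_k\|Q_{a\lambda_k}v_k\|^2\to\frac{1-\theta^2}{(1+a)^2}. \tag{4.2.1}$$

**Lemma 11.** *For $0<\theta\le1$, we have $\omega(\mathcal C_\theta)=\dfrac{1-\theta}{2\theta}$.*

*Proof.* For $\kappa\ge0$, the minimum of $(\kappa-\tau)/(1+\tau)^2$ over $\tau\ge0$ is $-1/(4(1+\kappa))$. Writing $\tau=\lambda/\alpha$, we obtain
$$\alpha\big(\kappa\|P_\alpha e\|^2-\|Q_\alpha e\|^2\big)=\int\frac{\kappa-\tau}{(1+\tau)^2}\,dm_e\ge\kappa\|\hat e\|^2-\frac{\|e\|^2-\|\hat e\|^2}{4(1+\kappa)}. \tag{4.2.2}$$
For $\kappa=(1-\theta)/(2\theta)$ we have $4\kappa(1+\kappa)=\theta^{-2}-1$, so the right side is nonnegative on $\mathcal C_\theta$. This proves the upper bound and settles the case $\theta=1$.

For $\theta<1$, take $a=\theta$ in (4.2.1). The two limits are $2\theta/(1+\theta)$ and $(1-\theta)/(1+\theta)$. Since $\|Q_{\theta\lambda_k}v_k\|\to\infty$, the lower bound follows. ∎

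By Theorem 10, the smallest-root rule converges weakly on $\mathcal C_\theta$ exactly when $\theta>1/(1+2\nu)$. We can now decide conjecture (1.2.2).

**Theorem 12.** *Let $\nu=1$ and $x^*\ne0$, and suppose that $R(T)$ is neither closed nor dense.*

*(a) Let $1/3<\theta\le1$. Then $W(\mathcal C_\theta)=(1-\theta)/(3\theta-1)$. If $e_k\to0$ in $\mathcal C_\theta$ and $\alpha_k\in Z(y_k)$, then $x_{\alpha_k,y_k}\rightharpoonup x^*$ and*
$$\frac{9\theta^2-1}{8\theta^2}\le\liminf\frac{\rho^2\alpha_k}{\|\hat y_k\|^2}\le\limsup\frac{\rho^2\alpha_k}{\|\hat y_k\|^2}\le\frac1{\theta^2}.$$

*(b) Let $0<\theta\le1/3$. Then there is a sequence $e_k\to0$ in $\mathcal C_\theta$ such that*
$$\alpha(y_k)/\|\hat y_k\|^2\to0,\qquad\|x_{\alpha(y_k),y_k}\|\to\infty .$$

*Proof.* (a) The value of $W$ and the weak convergence follow from Theorem 10 and Lemmas 8 and 11. The sequences $(p_k)$ and $(q_k)$ are bounded, so (4.1.2) gives $p_k^2-q_k^2\to\rho^2$. Apply (4.2.2) with $\kappa=1$, and note that its integrand is at most one. This gives
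$$\frac{9\|\hat e_k\|^2-\|e_k\|^2}8\le\alpha_k\big(\rho^2+o(1)\big)\le\|e_k\|^2. \tag{4.2.3}$$
The stated bounds follow from $\|e_k\|\le\|\hat e_k\|/\theta$.

(b) By dominated convergence, $\alpha G(\alpha,y)\to\|\hat y\|^2>0$ as $\alpha\to0$. So the smallest root exists for all small $e\in\mathcal C_\theta$. Since $\omega(\mathcal C_\theta)\ge1$, Theorem 10(b) gives $W=\infty$. Hence there are $e_k\to0$ in $\mathcal C_\theta$ for which $x_k=x_{\alpha(y_k),y_k}$ satisfies $\|x_k\|\to\infty$.

Comparing the Tikhonov functional at $x_k$ and at $x^*$ gives
$$\alpha(y_k)\big(\|x_k\|^2-\rho^2\big)\le\|e_k\|^2\le\theta^{-2}\|\hat y_k\|^2 .$$
Therefore $\alpha(y_k)/\|\hat y_k\|^2\to0$. ∎

The failure in (b) comes from the choice of root. By Corollary 5, the roots belonging to $M(y)$ satisfy (1.2.2) for every $\theta>0$.

## 4.3 Uniqueness

In finite dimensions the small root is unique. In infinite dimensions, uniqueness has a larger threshold than convergence.

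**Theorem 13.** *Let $\nu=1$ and $x^*\ne0$, and suppose that $R(T)$ is neither closed nor dense.*

*(a) If $\theta>1/\sqrt5$, then for all sufficiently small $e\in\mathcal C_\theta$ and $y=y^*+e$, the set $Z(y)$ consists of one simple root $\alpha$, and $M(y)=\{x_{\alpha,y}\}$.*

*(b) If $\theta<1/\sqrt5$, there are arbitrarily small $e\in\mathcal C_\theta$ for which $Z(y^*+e)$ has at least three elements.*

*Proof.* (a) Consider the quadratic form
$$H(\alpha,y)=-\alpha\,\partial_\alpha G(\alpha,y)=\int\frac{\alpha(\alpha-3\lambda)}{(\alpha+\lambda)^3}\,dm_y(\lambda).$$
The integrand is at most $3\alpha/(\alpha+\lambda)^2$ in absolute value. So the associated bilinear form at $(u,v)$ is bounded by $3\|P_\alpha u\|\,\|P_\alpha v\|$.

Let $e_k\to0$ in $\mathcal C_\theta$ and $\alpha_k\in Z(y_k)$. Since $\theta>1/3$, the sequence $(p_k)$ is bounded, and hence $H(\alpha_k,y_k)=H(\alpha_k,e_k)+o(1)$. The function $(1-3\tau)/(1+\tau)^3$ equals $1$ at zero and has minimum $-1/4$ on $[0,\infty)$. Using the upper bound in (4.2.3), we obtain
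$$H(\alpha_k,e_k)\ge\frac{5\theta^2-1}4\,\frac{\|e_k\|^2}{\alpha_k}\ge\frac{5\theta^2-1}4\,\rho^2+o(1).$$
Thus, for all small $e\in\mathcal C_\theta$, we have $\partial_\alpha G<0$ at every point of $Z(y)$. This allows at most one root.

By Lemma 3 and Corollary 5, $M(y)$ is nonempty and consists of stationary points with parameter $O(\|e\|^2)$. For small $e$ this parameter lies in $Z(y)$, which proves (a).

(b) Take $e_k=\rho\sqrt{\lambda_k}\,v_k/\theta$. By (4.1.2) and (4.2.1), for each $a>0$,
$$\rho^{-2}G(a\lambda_k,y_k)\to(a-1)\Big(\frac{\theta^{-2}-1}{(1+a)^2}-\frac1a\Big).$$
The second factor is negative for small and for large $a$. It is positive at $a=1$ because $\theta^{-2}-1>4$. The limit therefore has signs $+,-,+,-$ at four increasing values of $a$. For large $k$, the intermediate value theorem gives three roots in $(0,\alpha^*]$. ∎

# Chapter 5. Conclusions

## 5.1 Summary and conclusions

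Under the assumptions of Section 3.1 and Opial's property, the lowest nontrivial minimizers converge weakly exactly when the noise cone satisfies $(D_\gamma)$ for some $\gamma<\nu$. In Hilbert spaces this is a spectral growth condition with critical exponent $\nu/(1+\nu)$, and the noise need not have any component orthogonal to the range.

In Hilbert spaces, for noise outside the range, the smallest-root rule converges weakly exactly when $\omega<\nu$. For $\nu=1$ and a range that is neither closed nor dense, the thresholds on $\mathcal C_\theta$ are $\theta=1/3$ for the conjecture of [5] and $\theta=1/\sqrt5$ for uniqueness.

## 5.2 Future work

Three cases remain open here. Without Opial's property, Theorem 4 does not decide the cones that satisfy $(D_\nu)$ but no $(D_\gamma)$ with $\gamma<\nu$. Theorem 13 does not cover $\theta=1/\sqrt5$. For nonlinear operators we have proved only sufficient conditions.
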